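# A Short Proof of the Optimality Theorem for Goal-Oriented MDPs with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

When dead ends cannot be avoided, a natural objective is to maximize the probability of reaching the goal and then to minimize the expected cost of the successful trajectories. Kolobov, Mausam, and Weld gave optimality equations for this criterion and showed that a deterministic Markovian optimal policy can be read off from them. Existing proofs work in two stages, each resting on the theory of another optimization problem. We give a short, self-contained proof with a single stage: the two optimality equations are the first two Taylor coefficients of one Bellman equation. The proof allows real costs of either sign and establishes optimality among all history-dependent randomized policies. We also show that the same paper's claimed equivalence between large and infinite dead-end penalties is false as stated, and we prove two corrected versions.

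## 1 Introduction

Stochastic Shortest Path (SSP) MDPs [Bertsekas and Tsitsiklis, 1991] model agents that can reach their goal with certainty. Kolobov, Mausam, and Weld [2012], henceforth KMW, removed this restriction by allowing unavoidable *dead ends*. In their class fSSPUDE, failure has a finite price. In iSSPUDE the price is infinite, so the agent first maximizes its chance of success and then minimizes its expected cost given success. We take their main theorem to be the solution of iSSPUDE, their Theorems 5 and 6, on which both of their new algorithms rest.

KMW's argument solves the goal-probability problem, discards the actions that lose probability, and rescales the remaining transitions. To complete it, one must check that the new MDP is an SSP, check that its costs are the original conditional costs, and invoke SSP theory. Busatto-Gaston et al. [2023] carry out this construction in detail for unit costs, through five lemmas and a corollary. Baier et al. [2017] also restrict attention to probability-optimal actions, and then use linear programming. Piribauer and Baier [2019, Proposition 9] treat integer weights of both signs in this way; their analysis of end components also admits zero-weight cycles, which KMW's model excludes. Teichteil-Königsbuch [2012] studies the criterion through the convergence of dynamic programming updates.

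The two stages can be merged. Imagine a courier whose parcel loses a fraction of its value with each unit of cost spent and is worthless if it never arrives. If the decay is very slow, the courier cares first about arriving and only second about cost. Moreover, the cost of a failed trip is irrelevant, since the parcel is lost anyway. These are exactly iSSPUDE's preferences. Making the picture precise takes a geometric series, one policy improvement step, and a first-order expansion. We need no prior solution of the goal-probability problem, no pruned or conditioned MDP, and no theorem about SSPs, linear programs, or end components.

The ingredients are classical. Policy improvement is due to Howard [1960]. Expanding in a vanishing discount rate is Blackwell's [1962] method, which Denardo [1971] developed for actions of varying duration; positive costs can be viewed as such durations. Koenig and Simmons [1994] used exponential utilities in planning, and Koenig and Liu [2002] studied discounted goal rewards in the presence of traps. For unit costs, Busatto-Gaston et al. [2023] remark that a reduction to bias optimality may be possible. We assemble these ideas into a direct proof for KMW's whole class, in which negative costs make some "discount factors" exceed 1.

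The paper thus makes two contributions: (1) a short proof of KMW's Theorems 5 and 6, contained in Sections 3 and 4; and (2) a counterexample to their other headline result, Theorem 7, with proofs of what can be salvaged from it, in Section 5.

## 2 Background and Preliminaries

**Goal-Oriented MDPs.** We are given finite sets of states $\mathcal S$ and actions $\mathcal A$, transition probabilities $\mathcal T(s,a,s')$, costs $\mathcal C(s,a)\in\mathbb R$, and a set $\mathcal G$ of absorbing, cost-free goal states. A *policy* may randomize and depend on the history. We call it *stationary* if it is a map $\mathcal S\to\mathcal A$. There are finitely many stationary policies.

Let $S_t$ and $A_t$ be the state and action at time $t$, let $\tau\le\infty$ be the time at which the goal is first reached, and let $X_k=\sum_{t<k}\mathcal C(S_t,A_t)$. We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$, $\|\cdot\|$ for the maximum norm, and
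$$T_af(s)=\sum_{s'}\mathcal T(s,a,s')f(s').$$
For stationary $\pi$, a subscript $\pi$ means that the action $\pi(s)$ is used at each $s$.

**The Infinite-Penalty Criterion.** Define
$$P^\pi(s)=\Pr\nolimits_s^\pi(\tau<\infty),\qquad W^\pi(s)=\mathbb E_s^\pi[X_\tau;\tau<\infty].$$
The expected cost of the trajectories that reach the goal is $[J^\pi|P^\pi]=W^\pi/P^\pi$, taken to be 0 where $P^\pi=0$. Our proof will show that $W^\pi(s)$ is always well defined in $(-\infty,\infty]$.

Let $P^*=\sup_\pi P^\pi$. A *dead end* is a state with $P^*(s)=0$. A policy is *optimal* if, at every state $s$, it attains $P^*(s)$ and minimizes $[J^\pi|P^\pi](s)$ among all policies that do so. This minimum is denoted $[J^*|P^*](s)$.

KMW assume that a policy has infinite expected cost wherever it can miss the goal. We use only the following part of that assumption:

> **(H)** If $\pi$ is stationary and $P^\pi(s)=0$, then $\mathbb E_s^\pi[X_k]\to\infty$ as $k\to\infty$.

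**Theorem 1** (KMW, Theorems 5 and 6). *Under (H), an optimal stationary policy exists, and $P^*=\max_aT_aP^*$. The function $J=[J^*|P^*]$ vanishes at goals and dead ends. Wherever $P^*(s)>0$, it satisfies*
$$J(s)=\min_{a:\;T_aP^*(s)=P^*(s)}\left\{\mathcal C(s,a)+\sum_{s'}\frac{\mathcal T(s,a,s')P^*(s')}{P^*(s)}\,J(s')\right\}.\tag{1}$$
*A stationary policy is optimal if and only if it is* greedy, *i.e., it chooses a minimizing action in Equation 1 at every state that is not a dead end.*

**Markov Chains.** The proof uses one textbook fact: in a finite Markov chain, the probability of being in a transient state at time $t$ decays geometrically in $t$. Under a stationary $\pi$, every non-goal state with $P^\pi(s)>0$ is transient, because goals are absorbing.

## 3 MDPs with a Decaying Goal Reward

For a decay rate $\lambda>0$, the courier's expected reward and the corresponding backup operator are
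$$U^\pi(s)=\mathbb E_s^\pi\big[e^{-\lambda X_\tau};\tau<\infty\big],\qquad B_af(s)=e^{-\lambda\mathcal C(s,a)}\,T_af(s).$$
If all costs are positive, $B_\pi$ is a contraction and the next lemma is immediate. In general, (H) gives contraction over blocks of steps.

**Lemma 1.** *There is a constant $K$ such that the following holds for all small $\lambda>0$. If $\pi$ is stationary, $f:\mathcal S\to\mathbb R$ equals 1 on $\mathcal G$, and $r=B_\pi f-f$, then*
$$U^\pi=\lim_{k\to\infty}B_\pi^kf=f+\sum_{t\ge0}B_\pi^tr\qquad\text{and}\qquad\|U^\pi-f\|\le\frac K\lambda\|r\|.$$
*In particular, $U^\pi$ is finite and $B_\pi U^\pi=U^\pi$.*

*Proof.* It suffices to treat each of the finitely many $\pi$ separately. Put
$$m_t=\max_s\mathbb E_s^\pi\big[e^{-\lambda X_t};\tau>t\big].$$
By (H), there is an $n\ge1$ such that every $s$ satisfies $\Pr_s^\pi(\tau>n)<1$ or $\mathbb E_s^\pi[X_n]>0$. So at $\lambda=0$, the smooth function $\lambda\mapsto\mathbb E_s^\pi[e^{-\lambda X_n};\tau>n]$ is either below 1, or equal to 1 with negative derivative. Hence, for some $\kappa>0$ and all small $\lambda$, we have $m_n\le1-\kappa\lambda$, and also $m_t\le2$ for $t<n$. The Markov property gives $m_{t+n}\le m_tm_n$, so $\sum_tm_t\le2n/(\kappa\lambda)$.

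Now $f+\sum_{t<k}B_\pi^tr=B_\pi^kf$, and
$$B_\pi^kf(s)=\mathbb E_s^\pi\big[e^{-\lambda X_\tau};\tau\le k\big]+\mathbb E_s^\pi\big[e^{-\lambda X_k}f(S_k);\tau>k\big].$$
The first term increases to $U^\pi(s)$. The second has absolute value at most $m_k\|f\|$, which tends to 0. Finally, $r$ vanishes on $\mathcal G$, so $\|B_\pi^tr\|\le m_t\|r\|$. Summing over $t$ gives the bound. $\square$

**Lemma 2.** *For every small $\lambda>0$, some stationary $\sigma$ satisfies $B_aU^\sigma\le U^\sigma$ for all actions $a$, and $U^\pi\le U^\sigma$ for all policies $\pi$.*

*Proof.* Choose a stationary $\sigma$ maximizing $\sum_sU^\sigma(s)$, and let $\rho(s)$ be an action maximizing $B_aU^\sigma(s)$. Then $r=B_\rho U^\sigma-U^\sigma\ge0$, so Lemma 1 gives $U^\rho\ge U^\sigma+r$. The choice of $\sigma$ forces $r=0$, which is the first claim.

By the first claim, under any policy $\pi$ the expectation of $e^{-\lambda X_k}U^\sigma(S_k)$ is nonincreasing in $k$. Since $U^\sigma$ is nonnegative and equals 1 on $\mathcal G$, we get $U^\sigma(s)\ge\mathbb E_s^\pi[e^{-\lambda X_\tau};\tau\le k]$. Let $k\to\infty$. $\square$

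## 4 The Case of a Vanishing Decay Rate

We now prove Theorem 1 by letting $\lambda$ tend to 0.

**Expanding in $\lambda$.** For stationary $\pi$, the probability $\Pr_s^\pi(t<\tau<\infty)$ decays geometrically, because on this event $S_t$ is almost surely transient. Also, $|X_\tau|\le\tau\|\mathcal C\|$. We may therefore expand the exponential under the expectation:
$$U^\pi=P^\pi-\lambda W^\pi+O(\lambda^2).\tag{2}$$
Next, for any $p,w:\mathcal S\to\mathbb R$ and any $f=p-\lambda w+O(\lambda^2)$, multiplying out gives
$$e^{\lambda\mathcal C(s,a)}\big(f(s)-B_af(s)\big)=\delta(s,a)+\lambda\gamma(s,a)+O(\lambda^2),\tag{3}$$
where
$$\delta(s,a)=p(s)-T_ap(s),\qquad\gamma(s,a)=\mathcal C(s,a)p(s)+T_aw(s)-w(s).$$
For instance, with $f=U^\pi$ and $a=\pi(s)$ the left side is zero, so
$$P^\pi=T_\pi P^\pi,\qquad W^\pi=\mathcal C_\pi P^\pi+T_\pi W^\pi.\tag{4}$$

**Finding an Optimal Policy.** As there are finitely many stationary policies, a single $\sigma$ satisfies Lemma 2 along a sequence $\lambda\to0$. From now on, $\lambda$ runs through this sequence, $p=P^\sigma$, and $w=W^\sigma$. For every policy $\pi$,
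$$U^\pi\le p-\lambda w+O(\lambda^2).$$
Fatou's lemma gives $P^\pi\le p$, so $p=P^*$. Now use $e^{-y}\ge1-y$. Since $U^\pi$ is finite, this inequality shows that the negative part of $X_\tau$ is integrable on $\{\tau<\infty\}$, so $W^\pi$ is well defined. It also gives
$$P^\pi-\lambda W^\pi\le U^\pi\le p-\lambda w+O(\lambda^2).$$
Wherever $P^\pi(s)=p(s)$, it follows that $W^\pi(s)\ge w(s)$. Thus $\sigma$ is optimal, and $w=pJ$.

**Finding the Equations.** Take $f=U^\sigma$ in Equation 3. The left side is nonnegative by Lemma 2, so
$$\delta(s,a)\ge0,\qquad\text{and}\qquad\gamma(s,a)\ge0\ \text{ whenever }\ \delta(s,a)=0.\tag{5}$$
By Equation 4, $\delta=\gamma=0$ for the actions of every optimal stationary policy, including $\sigma$. Hence
$$\min_a\delta(s,a)=0\qquad\text{and}\qquad\min_{a:\,\delta(s,a)=0}\gamma(s,a)=0.$$
The first identity says that $P^*=\max_aT_aP^*$. The second, divided by $p(s)$, is Equation 1. The greedy actions are exactly those with $\delta=\gamma=0$, so every optimal stationary policy is greedy.

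**Checking the Greedy Policies.** Conversely, let $\pi$ be greedy. All successors of a dead end are dead ends, so there $\delta=\gamma=0$ for every action. Thus $\delta=\gamma=0$ at $(s,\pi(s))$ for all $s$. For $f=p-\lambda w$, which equals 1 on $\mathcal G$, Equation 3 gives $B_\pi f-f=O(\lambda^2)$. Lemma 1 then gives $U^\pi-f=O(\lambda)$, and so $P^\pi=p$.

By Equation 4 and $\gamma=0$, the difference $d=W^\pi-w$ satisfies $d=T_\pi d$. It vanishes at goals and dead ends, and all other states are transient under $\pi$. Therefore $d=T_\pi^kd\to0$, so $W^\pi=w$ and $\pi$ is optimal. This proves Theorem 1. $\square$

## 5 Relating the Two Optimization Criteria

In an fSSPUDE, the agent may *quit* at any non-goal state by paying a penalty $D>0$ (KMW, Theorem 3 and Equation 10). Quitting does not count as reaching the goal. KMW's Theorem 7 asserts that, for all $D$ above a threshold, fSSPUDE and iSSPUDE have the same optimal policies. Throughout this section, policies are stationary.

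The obstacle to this equivalence is that a finite penalty leaves the agent paying for its failed trajectories. Trevizan et al. [2017] introduced their Min-Cost given Max-Prob (MCMP) criterion to account for those costs. Theorems 2 and 3 rest on their distinction, and we claim no priority for either.

**Theorem 2.** *There is a four-state MDP, with positive costs outside the goal, whose fSSPUDE and iSSPUDE optimal policies choose different actions at the initial state for every $D>24$.*

*Proof.* Let $g$ be the goal and $s_0$ the initial state of the following MDP.

| State | Action | Cost | Outcomes |
|---|---|---|---|
| $s_0$ | $a$ | 1 | $g$ or $x$, each with probability $1/2$ |
| $s_0$ | $b$ | 6 | $g$ with probability $3/4$, otherwise $z$ |
| $x$ | either | 12 | $g$ or $z$, each with probability $1/2$ |
| $z$ | either | 1 | $z$ |

Both actions at $s_0$ succeed with probability $3/4$. Given success, $a$ costs $(\frac12\cdot1+\frac14\cdot13)/\frac34=5$, whereas $b$ costs 6. So iSSPUDE requires $a$.

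For $D>24$, the optimal finite-penalty costs at $z$ and $x$ are $D$ and $12+D/2$. At $s_0$, action $a$ then costs $7+D/4$, whereas $b$ costs $6+D/4<D$. So fSSPUDE requires $b$. $\square$

The discrepancy does not depend on how the definitions are read: KMW's own Equation 13 selects $a$, while their Equation 10 selects $b$. It can be removed by changing either the limiting criterion or the costs.

**Changing the Criterion.** Call a policy *terminating* if, from every state, it almost surely reaches the goal or quits. By (H), a policy has infinite cost on any recurrent class of non-goal states in which it never quits. It therefore has infinite cost from every state where it may fail to terminate. Quitting at those states improves it there and changes nothing elsewhere, so only terminating policies need to be compared. For such a policy, let $L^\pi(s)$ be the expected cost over *all* trajectories, excluding the penalty.

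**Theorem 3.** *For all large $D$, the optimal fSSPUDE policies are exactly the terminating policies that, at every state $s$, attain $P^*(s)$ and minimize $L^\pi(s)$ subject to doing so.*

*Proof.* A terminating policy costs $L^\pi(s)+D(1-P^\pi(s))$. These are finitely many affine functions of $D$, so for large $D$ they are ordered by slope and then by intercept. The least possible slope, $1-P^*(s)$, is attained by following $\sigma$ and quitting at dead ends. $\square$

**Changing the Costs.** To recover iSSPUDE itself, set
$$\mathcal C'(s,a)=\begin{cases}P^*(s)\,\mathcal C(s,a)&\text{if }P^*(s)>0,\\ 1&\text{otherwise.}\end{cases}$$
With $J$, $\delta$, and $\gamma$ as in Section 4, let $D_{thres}$ be the largest of 0, the values $J(s)$, and the ratios $-\gamma(s,a)/\delta(s,a)$ over all pairs with $\delta(s,a)>0$. Similar weights and ratios occur in the analysis of partial expectations and saturation points by Piribauer and Baier [2019, Propositions 8 and 10].

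**Theorem 4.** *For every $D>D_{thres}$, the optimal fSSPUDE policies for costs $\mathcal C'$ are exactly the optimal iSSPUDE policies for costs $\mathcal C$, modified to quit at dead ends. No smaller nonnegative threshold has this property.*

*Proof.* The states of a recurrent class reach one another almost surely, so they share one value of $P^*$. On such a class, $\mathcal C'$ is therefore a fixed positive multiple of $\mathcal C$ or the constant 1. So under $\mathcal C'$, too, a policy has infinite cost wherever it may fail to terminate.

Let $V=w+D(1-p)$, which vanishes on $\mathcal G$. Define the *slack* of a choice at $s$ as its cost, plus the expected next value of $V$ (zero after quitting), minus $V(s)$. At non-goal states, the slacks are as follows.

| | Action $a$ | Quitting |
|---|---|---|
| $p(s)>0$ | $\gamma(s,a)+D\,\delta(s,a)$ | $p(s)\,(D-J(s))$ |
| $p(s)=0$ | $1$ | $0$ |

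By telescoping, a terminating policy costs $V(s)$ plus its expected total slack. For $D\ge D_{thres}$, all slacks are nonnegative, by Equation 5 and the definition of $D_{thres}$. Greedy policies that quit at dead ends terminate, by Theorem 1, and have zero slack. Hence a terminating policy is optimal exactly when all its slacks vanish. For $D>D_{thres}$, every other choice has positive slack, which proves the first claim.

If $D=D_{thres}>0$, some further choice has zero slack. Substitute it into one of these optimal policies. The result has bounded expected $k$-step costs, again by telescoping, so it terminates and is optimal. It is not of the stated form, so the threshold cannot be lowered. $\square$

## 6 Conclusion

The two objectives of iSSPUDE are the constant and linear terms of a single objective, the expected value of a slowly decaying goal reward. Expanding that objective's Bellman equation yields an optimal stationary policy, both optimality equations, and the optimality of every greedy policy, under KMW's original assumptions.

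A large additive penalty behaves differently. It recovers the optimal goal probability, but it breaks ties by the cost of all trajectories. It does reproduce the iSSPUDE policies, above an explicit threshold, once each cost is weighted by the optimal goal probability of the state in which it is paid.

## References

C. Baier, J. Klein, S. Klüppelholz, and S. Wunderlich. Maximizing the conditional expected reward for reaching the goal. In *TACAS*, 2017. arXiv:1701.05389.

D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2), 1962.

D. Busatto-Gaston, D. Chakraborty, A. Majumdar, S. Mukherjee, G. A. Pérez, and J.-F. Raskin. Bi-objective lexicographic optimization in Markov decision processes with related objectives. arXiv:2305.09634, 2023.

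E. V. Denardo. Markov renewal programs with small interest rates. *Annals of Mathematical Statistics*, 42(2), 1971.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

S. Koenig and Y. Liu. The interaction of representations and planning objectives for decision-theoretic planning tasks. *Journal of Experimental and Theoretical Artificial Intelligence*, 14(4), 2002.

S. Koenig and R. Simmons. Risk-sensitive planning with probabilistic decision graphs. In *KR*, 1994.

A. Kolobov, Mausam, and D. S. Weld. A theory of goal-oriented MDPs with dead ends. In *UAI*, 2012. arXiv:1210.4875.

J. Piribauer and C. Baier. Partial and conditional expectations in Markov decision processes with integer weights. In *FoSSaCS*, 2019. arXiv:1902.04538.

F. Teichteil-Königsbuch. Stochastic safest and shortest path problems. In *AAAI*, 2012.

F. Trevizan, F. Teichteil-Königsbuch, and S. Thiébaux. Efficient solutions for stochastic shortest path problems with dead ends. In *UAI*, 2017.
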